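\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\hs{\widehat{\sigma_k}}

\title{A Short Proof of the Direct and Inverse Theorems for\\ Linearized ReLU$^k$ Networks on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Liu, Mao, Siegel, and Xu relating approximation rates, coefficient growth, and Besov regularity for linearized ReLU$^k$ networks on $\SS^d$. All four parts are proved, for every $d\geq1$ and $k\geq0$. The main step shows that, for $n$ quasi-uniform parameters, the least-squares error with penalty $n^{-\frac{2k+1}{d}}\sum_ja_j^2$ is equivalent to an explicit weighted sum over the spherical harmonic components of the target. This gives the direct and inverse implications together. The statements on unconstrained approximation, including the counterexample at the critical exponent, need only one further estimate, which is obtained by testing against disjoint bump functions. No quadrature formula, localized kernel, or Bernstein inequality for networks is used.
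\end{abstract}

\section{Introduction}

The accuracy that a shallow neural network can reach with a given number of neurons is tied to the smoothness of the target and to how large its coefficients may be. Upper bounds for the error are known for Barron and variation spaces \cite{barron1993,bach2017breaking,siegel2024sharp} and for Sobolev spaces \cite{petrushev1998,pinkus1999}. Inverse theorems, which recover smoothness from the decay of the error, traditionally rest on Bernstein inequalities \cite{devore1993}. For spherical basis functions, this program was carried out in \cite{mhaskar2010}.

This paper concerns networks on the unit sphere $\SS^d\subset\RR^{d+1}$ whose hidden parameters are prescribed. For $k\in\NN_0$, let $\sigma_k(t)=t^k$ if $t>0$ and $\sigma_k(t)=0$ otherwise. Given $\Theta_n=\{\theta_{j,n}\}_{j=1}^n\subset\SS^d$, put
\[
    \phi_\theta(\eta):=\sigma_k(\theta\cdot\eta),\qquad S_na:=\sum_{j=1}^na_j\phi_{\theta_{j,n}},\qquad a\in\RR^n.
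\]
With $|a|$ the Euclidean norm, the unconstrained and constrained network classes are
\begin{equation}\label{eqn:classes}
    L_n^k(\Theta_n):=\{S_na:~a\in\RR^n\},\qquad L_{n,M}^{k,\alpha}(\Theta_n):=\{S_na:~\sqrt n\,|a|\leq n^\alpha M\}.
\end{equation}
Three exponents will occur throughout:
\begin{equation}\label{eqn:exponents}
    \beta:=\frac{d+2k+1}{2},\qquad\kappa:=\frac{2k+1}{2d}=\frac\beta d-\frac12,\qquad s:=\beta-\alpha d.
\end{equation}

Liu, Mao, Siegel, and Xu \cite{liu2026parameter} proved that, for quasi-uniform parameters and $0<s<\beta$, the rate $n^{-\frac sd}$ from the constrained classes characterizes the Besov space $\mathcal B_{2,\infty}^s(\SS^d)$, subject to a parity condition. They also examined when the constraint can be dropped. For a nested, antipodally quasi-uniform sequence this is possible exactly when $\alpha>\frac12$, and it is possible for all $\alpha$ if the rate holds for two mutually separated sequences. Their result is restated as Theorem~\ref{thm:main} below.

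The proof in \cite{liu2026parameter} draws on several substantial results. These are a positive quadrature formula with weights comparable to $n^{-1}$ (see \cite{mhaskar2001}), the direct theorem of \cite{liu2025integral}, the Bernstein inequality of \cite{liu2026optimal}, two Gram matrix estimates from \cite{liu2025condition}, and a frequency-localized lower bound from \cite{mao2025sharp}. The analysis in \cite{liu2026optimal,liu2025condition} in turn uses localized Jacobi kernels, and therefore bounds for the derivatives of the harmonic coefficients of $\sigma_k$ with respect to the degree. Localization estimates also underlie the related results on bounded domains \cite{liu2026geometry} and in Gaussian spaces \cite{mao2026convergence}. This suggests two questions:
\begin{enumerate}
    \item Are the direct and inverse implications the two sides of a single estimate?
    \item Is it enough to know the size of the harmonic coefficients of $\sigma_k$?
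\end{enumerate}

Both answers are affirmative. We combine the error and the coefficient norm in the penalized least-squares functional
\begin{equation}\label{eqn:def_K}
    K_n(f):=\min_{a\in\RR^n}\Big(\|f-S_na\|_{\mathcal L^2(\SS^d)}^2+n^{-2\kappa}|a|^2\Big)^{\frac12}
\end{equation}
and determine it, up to constant factors, for every $f$ and $n$ (Theorem~\ref{thm:K}). Its square is the quadratic form of $(I+n^{2\kappa}S_nS_n^*)^{-1}$, and $S_n^*w$ is the vector of values on $\Theta_n$ of a function of Sobolev smoothness $\beta>\frac d2$. An elementary sampling inequality therefore lets us replace $S_nS_n^*$ by a diagonal operator. No approximating network has to be constructed.

For the unconstrained problem we work with coefficient vectors. Under the rate assumption and antipodal separation, Besov regularity turns out to be equivalent to the bound $O(n^{\alpha-\frac12})$ for the coefficient vector of the best approximant. The threshold $\alpha=\frac12$ then comes from a geometric sum, and a signed series of Gram--Schmidt residuals gives the critical counterexample.

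The individual tools have precedents. Comparing a regularized discrete operator with its continuous counterpart is a method from the theory of random features \cite{bach2017equivalence,avron2017}, and a penalty of the size used in \eqref{eqn:def_K} appears in the recovery scheme of \cite{liu2026geometry}. Lemma~\ref{lem:sampling} is a sampling inequality of the kind studied in \cite{narcowich2005,wendland2005,arcangeli2007}, and is close to the Marcinkiewicz--Zygmund inequalities of \cite{mhaskar2001}. We prove it by the Plancherel--P\'olya argument, using harmonic extension to a thin shell as in \cite{marzo2007,marzo2008} and a maximal function similar to that of \cite{dai2006}. The inequality in Lemma~\ref{lem:stability} is the lower eigenvalue bound of \cite{liu2025condition}; our proof uses scaled bump functions, a familiar device in kernel interpolation (see, e.g., \cite{hangelbroek2010}). From \cite{liu2026parameter} we keep the truncation in item~\ref{item2}, the subtraction argument in item~\ref{item4}, and, in item~\ref{item3}, the single-neuron example, the dyadic telescoping, and the idea of summing one small network per dyadic level. Our contribution is the reduction of the whole theorem to these two lemmas. Both are proved here from textbook facts about spherical harmonics and harmonic functions.

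The paper is arranged as follows. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:prelim} fixes the notation and establishes the sampling and stability lemmas, and the theorems are deduced from them in Section~\ref{sec:proofs}.

\section{Main Results}\label{sec:main}

The function spaces and geometric conditions used in this section are defined in Section~\ref{sec:prelim}. We abbreviate the norm of $\mathcal L^2(\SS^d)$ by $\|\cdot\|_2$.

\begin{theorem}[{\cite[Theorem~2.1]{liu2026parameter}}]\label{thm:main}
Fix $d\in\NN$, $k\in\NN_0$, and $0<\alpha<\frac\beta d$, and put $s=\beta-\alpha d$. Every quasi-uniform sequence $\{\Theta_n\}_{n=1}^\infty$ on $\SS^d$ has the following properties.
\begin{enumerate}
\item\label{item1} A function $f\in\mathcal L^2(\SS^d)$ lies in $\mathcal B_{2,\infty,*}^s(\SS^d)$ exactly when, for some $M$ not depending on $n$,
\begin{equation}\label{eqn:rate_constrained}
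    \inf_{g\in L_{n,M}^{k,\alpha}(\Theta_n)}\|f-g\|_2\lesssim n^{-\frac sd}.
\end{equation}
\item\label{item2} The left-hand side of \eqref{eqn:rate_constrained} tends to zero as $n\to\infty$ whenever $f\in\mathcal L_*^2(\SS^d)$ and $M>0$.
\item\label{item3} Assume that the sequence is also nested and antipodally quasi-uniform, and consider the condition
\begin{equation}\label{eqn:rate_free}
    \inf_{g\in L_n^k(\Theta_n)}\|f-g\|_2\lesssim n^{-\frac sd}.
\end{equation}
For $\alpha>\frac12$, every $f\in\mathcal L^2(\SS^d)$ satisfying \eqref{eqn:rate_free} lies in $\mathcal B_{2,\infty,*}^s(\SS^d)$. For each $\alpha\leq\frac12$, some $f\in\mathcal L^2(\SS^d)$ outside this space satisfies \eqref{eqn:rate_free}.
\item\label{item4} Let $\{\widetilde\Theta_n\}_{n=1}^\infty$ be an antipodally quasi-uniform sequence with $\#\widetilde\Theta_n=n$, $\#(\Theta_n\cup\widetilde\Theta_n)=2n$, and
\begin{equation}\label{eqn:union}
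    \min\{\rho(\xi,\zeta),\rho(\xi,-\zeta)\}\gtrsim n^{-\frac1d}\qquad\text{for all distinct }\xi,\zeta\in\Theta_n\cup\widetilde\Theta_n.
\end{equation}
If $f\in\mathcal L^2(\SS^d)$ satisfies \eqref{eqn:rate_free} for both sequences, then $f\in\mathcal B_{2,\infty,*}^s(\SS^d)$.
\end{enumerate}
\end{theorem}

We derive this theorem from the following estimate, in which $\Pi_m$ is the projection onto the spherical harmonics of degree $m$ and $\hs(m)$ is the corresponding coefficient of $\sigma_k$.

\begin{theorem}\label{thm:K}
Let $d\in\NN$, $k\in\NN_0$, and let $\{\Theta_n\}_{n=1}^\infty$ be quasi-uniform. For all $n\geq1$ and $f\in\mathcal L^2(\SS^d)$,
\begin{equation}\label{eqn:K}
    K_n(f)^2\simeq\sum_{m=0}^\infty\frac{\|\Pi_mf\|_2^2}{1+n^{\frac{2\beta}d}\,\hs(m)^2}.
\end{equation}
The constants depend only on $d$, $k$, and the quasi-uniformity constant.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

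All functions are real-valued. The sphere carries its rotation-invariant probability measure, $\langle\cdot,\cdot\rangle$ is the inner product of $\mathcal L^2(\SS^d)$, and $\rho$ is the geodesic distance. A cap of radius $r\leq\pi$ has measure $\simeq r^d$. Implied constants never depend on $n$. They may depend on the target $f$ in rate conditions such as \eqref{eqn:rate_constrained} and \eqref{eqn:rate_free} and in their consequences.

\subsection{Spherical harmonics and smoothness spaces}

We use the following standard facts; see \cite[Chapter~1]{dai2013} and \cite[Chapters~2--3]{atkinson2012}. The space $\mathcal L^2(\SS^d)$ is the orthogonal sum of the spaces $\mathcal Y_m$, $m\geq0$, of restrictions of homogeneous harmonic polynomials of degree $m$. Elements of $\mathcal Y_m$ have parity $(-1)^m$, and the Laplace--Beltrami operator
\begin{equation}\label{eqn:laplacian}
    \Delta_{\SS}=\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2
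\end{equation}
acts on them as multiplication by $-m(m+d-1)$. A spherical polynomial of degree at most $J$ is an element of $\mathcal Y_0\oplus\dots\oplus\mathcal Y_J$. With $\Pi_m$ the orthogonal projection onto $\mathcal Y_m$, the dyadic blocks are
\[
    \Delta_0:=\Pi_0+\Pi_1,\qquad\Delta_q:=\sum_{2^{q-1}<m\leq2^q}\Pi_m,\quad q\geq1.
\]

\begin{definition}[Smoothness spaces]
For $\gamma>0$, the spaces $\mathcal H^\gamma(\SS^d)$ and $\mathcal B_{2,\infty}^\gamma(\SS^d)$ consist of the functions $f\in\mathcal L^2(\SS^d)$ with, respectively,
\[
    \|f\|_{\mathcal H^\gamma}^2:=\sum_{m=0}^\infty(1+m)^{2\gamma}\|\Pi_mf\|_2^2<\infty,\qquad\sup_{q\geq0}2^{q\gamma}\|\Delta_qf\|_2<\infty.
\]
A subscript $*$ on a function space adds the requirement that $\Pi_mf=0$ for all $m$ outside
\[
    E_{\sigma_k}:=\{m\in\NN_0:~m\leq k\ \text{ or }\ m-k\text{ is odd}\}.
\]
\end{definition}

\subsection{Geometry of the parameter collections}

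The covering and separation properties of $\Theta_n$ are measured by
\[
    h_n:=\max_{\eta\in\SS^d}\min_j\rho(\eta,\theta_{j,n}),\qquad\widetilde h_n:=\min_{i\neq j}\rho(\theta_{i,n},\theta_{j,n}),\qquad\underline h_n:=\min_{i\neq j}\min_{\pm}\rho(\pm\theta_{i,n},\theta_{j,n}),
\]
where $\widetilde h_1=\underline h_1=\pi$. We say that the sequence is \emph{quasi-uniform} when $h_n\lesssim\widetilde h_n$, \emph{antipodally quasi-uniform} when $h_n\lesssim\underline h_n$, and \emph{nested} when $\Theta_1\subset\Theta_2\subset\cdots$. Comparing the measures of caps gives $\underline h_n\leq\widetilde h_n\lesssim n^{-\frac1d}\lesssim h_n$. Hence $h_n\simeq\widetilde h_n\simeq n^{-\frac1d}$ in the first case, and in addition $\underline h_n\simeq n^{-\frac1d}$ in the second. We often write $h$ for $h_n$ and $\theta_j$ for $\theta_{j,n}$.

\subsection{Harmonic coefficients of \texorpdfstring{$\sigma_k$}{sigma-k}}

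For $w\in\mathcal L^2(\SS^d)$, define
\[
    Tw(\theta):=\langle w,\phi_\theta\rangle,\qquad\text{so that}\qquad S_n^*w=\big(Tw(\theta_j)\big)_{j=1}^n.
\]
The operator $T$ is bounded on $\mathcal L^2(\SS^d)$, and $Tw$ is continuous by dominated convergence. By the Funk--Hecke and Rodrigues formulas \cite[Chapter~2]{atkinson2012}, which hold for every $d\geq1$, $T$ acts on $\mathcal Y_m$ as multiplication by
\begin{equation}\label{eqn:funk_hecke}
    \hs(m)=\frac{c_d(-1)^m}{2^m\Gamma(m+\frac d2)}\int_0^1t^kW_m^{(m)}(t)\,dt,\qquad W_m(t):=(1-t^2)^{m+\frac d2-1},
\end{equation}
where $c_d>0$ depends only on $d$. The size of these numbers is well known (see, e.g., \cite[Appendix~D]{bach2017breaking}), and the computation is short.

\begin{lemma}\label{lem:multiplier}
We have $|\hs(m)|\simeq(1+m)^{-\beta}$ for $m\in E_{\sigma_k}$, and $\hs(m)=0$ for $m\notin E_{\sigma_k}$.
\end{lemma}

\begin{proof}
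The derivatives of $W_m$ of order less than $m$ vanish at $t=1$. If $m\leq k$, integrating by parts $m$ times shows that $\hs(m)$ is a positive multiple of $\int_0^1t^{k-m}W_m(t)\,dt>0$. If $m>k$, integration by parts shows that the integral in \eqref{eqn:funk_hecke} equals $(-1)^{k+1}k!\,W_m^{(m-k-1)}(0)$. Since $W_m$ is even, this vanishes when $m-k$ is even. For $m=k+1+2j$, the binomial series and the duplication formula give
\[
    |\hs(m)|=\frac{c_d\,k!\,(2j)!}{2^m\,j!\,\Gamma(m+\frac d2-j)}=\frac{c_d\,k!}{2^{k+1}\sqrt\pi}\cdot\frac{\Gamma(j+\frac12)}{\Gamma(j+\frac12+\beta)}\simeq(1+m)^{-\beta}.\qedhere
\]
\end{proof}

\subsection{Sampling on quasi-uniform collections}

The next lemma relies on the interior estimate for a harmonic function $U$ on $\RR^{d+1}$,
\begin{equation}\label{eqn:interior}
    \big(|U(x)|+r|\nabla U(x)|\big)^2\leq C_d\,r^{-d-1}\int_{|y-x|\leq r}U(y)^2\,dy,\qquad r>0,
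\end{equation}
which follows from the mean value property \cite[Section~2.2.3]{evans2010}.

\begin{lemma}\label{lem:sampling}
Let $\{\Theta_n\}_{n=1}^\infty$ be quasi-uniform. For every spherical polynomial $u$,
\begin{equation}\label{eqn:sampling}
    \frac1n\sum_{j=1}^nu(\theta_j)^2+h^{2\beta}\|u\|_{\mathcal H^\beta}^2\simeq\|u\|_2^2+h^{2\beta}\|u\|_{\mathcal H^\beta}^2,
\end{equation}
with constants independent of $n$, of $u$, and of its degree.
\end{lemma}

\begin{proof}
Put $\bar u(\eta):=u(\theta_j)$, where $\theta_j$ is the parameter nearest to $\eta$, with ties broken by the smallest index. The set of points assigned to $\theta_j$ lies between caps of radii $\frac12\widetilde h_n$ and $h$, so its measure is $\simeq n^{-1}\simeq h^d$. Thus $\|\bar u\|_2^2\simeq\frac1n\sum_ju(\theta_j)^2$, and it suffices to prove
\begin{equation}\label{eqn:oscillation}
    \|u-\bar u\|_2\leq\tfrac12\|u\|_2+Ch^\beta\|u\|_{\mathcal H^\beta}.
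\end{equation}

First let $p$ have degree at most $J$, where $J\geq1$, and set $r=J^{-1}$. Extend $p$ to the harmonic polynomial $U(t\eta)=\sum_{m\leq J}t^m\Pi_mp(\eta)$, and define
\[
    p^*(\eta):=\max_{x\in\RR^{d+1},\ |x-\eta|\leq r}\big(|U(x)|+r|\nabla U(x)|\big),\qquad\eta\in\SS^d.
\]
By \eqref{eqn:interior}, $p^*(\eta)^2\lesssim r^{-d-1}\int_{|y-\eta|\leq2r}U(y)^2\,dy$. For fixed $y$, the set of $\eta\in\SS^d$ with $|y-\eta|\leq2r$ has measure $\lesssim r^d$, and it is empty unless $\big||y|-1\big|\leq2r$. Integrating in $\eta$ and passing to polar coordinates, we get
\begin{equation}\label{eqn:maximal}
    \|p^*\|_2^2\lesssim\frac1r\int_{\max\{0,1-2r\}}^{1+2r}\sum_{m\leq J}t^{2m+d}\|\Pi_mp\|_2^2\,dt\lesssim\|p\|_2^2,
\end{equation}
because $t^{2m+d}\leq e^43^d$ in this range.

If $hJ\leq1$, the mean value theorem gives $|p-\bar p|\leq hJp^*$ pointwise. If $hJ>1$, then $\widetilde h_n\gtrsim r$, so for a fixed $c\in(0,1]$ the caps of radius $cr$ about the points $\theta_j$ are disjoint. On the $j$th cap we have $p^*\geq|p(\theta_j)|$. Hence $r^d\sum_jp(\theta_j)^2\lesssim\|p^*\|_2^2$, that is, $\|\bar p\|_2\lesssim(hJ)^{\frac d2}\|p^*\|_2$. By \eqref{eqn:maximal},
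\begin{equation}\label{eqn:one_block}
    \|p-\bar p\|_2\lesssim\begin{cases}hJ\,\|p\|_2,&hJ\leq1,\\(hJ)^{\frac d2}\|p\|_2,&hJ>1.\end{cases}
\end{equation}

Now apply \eqref{eqn:one_block} to each $p=\Delta_qu$, with $J=2^q$. Writing $t_q=2^qh$, we have both $\|\Delta_qu\|_2\leq\|u\|_2$ and $\|\Delta_qu\|_2\lesssim t_q^{-\beta}h^\beta\|u\|_{\mathcal H^\beta}$. Therefore, for $0<\epsilon<1$,
\[
    \|u-\bar u\|_2\leq C_0\|u\|_2\sum_{t_q\leq\epsilon}t_q+C_\epsilon h^\beta\|u\|_{\mathcal H^\beta}\sum_{t_q>\epsilon}t_q^{\frac d2-\beta},
\]
where $C_0\geq1$ does not depend on $\epsilon$. The first sum is at most $2\epsilon$. The second is $\lesssim\epsilon^{\frac d2-\beta}$, since $\beta>\frac d2$. The choice $\epsilon=(4C_0)^{-1}$ gives \eqref{eqn:oscillation}.
\end{proof}

\subsection{Coefficient stability on antipodally separated collections}

\begin{lemma}\label{lem:stability}
Let $0<\delta\leq1$, and suppose that any two of the $2N$ points $\pm\xi_1,\dots,\pm\xi_N\in\SS^d$ are at geodesic distance at least $\delta$. Then
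\begin{equation}\label{eqn:stability}
    |a|\lesssim\delta^{-k-\frac12}\Big\|\sum_{j=1}^Na_j\phi_{\xi_j}\Big\|_2,\qquad a\in\RR^N,
\end{equation}
with a constant depending only on $d$ and $k$.
\end{lemma}

\begin{proof}
Fix $\chi\in C^\infty(\RR^{d+1})$ supported in $\{|x|\leq\frac14\}$ with $\chi(0)=1$, and define on $\SS^d$
\[
    u(\eta):=\sum_{j=1}^Na_j\bigg[\chi\Big(\frac{\eta-\xi_j}\delta\Big)+(-1)^{k+1}\chi\Big(\frac{-\eta-\xi_j}\delta\Big)\bigg].
\]
The points $\pm\xi_j$ are at Euclidean distance at least $\frac{2\delta}\pi>\frac\delta2$ from one another. So the $2N$ bumps have disjoint supports, each of measure $\lesssim\delta^d$, and $u(\xi_j)=a_j$. By \eqref{eqn:laplacian} and the chain rule, $\|\Delta_{\SS}^\ell u\|_2\lesssim\delta^{\frac d2-2\ell}|a|$ for each fixed $\ell\in\NN_0$. For $\ell=\lceil\frac\beta2\rceil$ we have $\delta^\beta(1+m)^\beta\lesssim1+\big(\delta^2m(m+d-1)\big)^\ell$, and hence
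\[
    \|u\|_{\mathcal H^\beta}\lesssim\delta^{-\beta}\big(\|u\|_2+\delta^{2\ell}\|\Delta_{\SS}^\ell u\|_2\big)\lesssim\delta^{-k-\frac12}|a|.
\]

Since $u$ has parity $(-1)^{k+1}$, it involves only degrees $m$ with $m-k$ odd, all of which lie in $E_{\sigma_k}$. By Lemma~\ref{lem:multiplier}, the function $w:=\sum_{m\in E_{\sigma_k}}\hs(m)^{-1}\Pi_mu$ satisfies $\|w\|_2\lesssim\|u\|_{\mathcal H^\beta}$ and $Tw=u$. The last identity holds at every point, as both sides are continuous. Thus $\langle w,\phi_{\xi_j}\rangle=a_j$, and
\[
    |a|^2=\Big\langle w,\sum_{j=1}^Na_j\phi_{\xi_j}\Big\rangle\lesssim\delta^{-k-\frac12}|a|\,\Big\|\sum_{j=1}^Na_j\phi_{\xi_j}\Big\|_2.\qedhere
\]
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

We shall repeatedly use the relations $2\kappa=\frac{2\beta}d-1$ and $\kappa-\frac sd=\alpha-\frac12$, which follow from \eqref{eqn:exponents}. The assumption on $\alpha$ in Theorem~\ref{thm:main} says that $0<s<\beta$.

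\subsection{Proof of Theorem \ref{thm:K}}

Consider the following bounded, self-adjoint, invertible operators on $\mathcal L^2(\SS^d)$:
\[
    A_n:=I+n^{2\kappa}S_nS_n^*,\qquad B_n:=I+n^{\frac{2\beta}d}T^2.
\]
Let $a$ be the minimizer in \eqref{eqn:def_K}, and let $e=f-S_na$. The normal equation reads $a=n^{2\kappa}S_n^*e$. Hence $f=A_ne$, and
\begin{equation}\label{eqn:K_resolvent}
    K_n(f)^2=\|e\|_2^2+n^{2\kappa}|S_n^*e|^2=\langle A_ne,e\rangle=\langle A_n^{-1}f,f\rangle.
\end{equation}

If $w$ is a spherical polynomial, then so is $u=Tw$, and $\|u\|_{\mathcal H^\beta}\lesssim\|w\|_2$ by Lemma~\ref{lem:multiplier}. Multiply \eqref{eqn:sampling} by $n^{\frac{2\beta}d}\simeq h^{-2\beta}$ and add $\|w\|_2^2$ to both sides. This absorbs the Sobolev terms and leaves
\[
    \langle A_nw,w\rangle=\|w\|_2^2+n^{2\kappa}\sum_{j=1}^nTw(\theta_j)^2\simeq\|w\|_2^2+n^{\frac{2\beta}d}\|Tw\|_2^2=\langle B_nw,w\rangle.
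\]
By density, the same holds for all $w\in\mathcal L^2(\SS^d)$. Inversion reverses inequalities between positive invertible operators, as one sees from $\langle A^{-1}f,f\rangle=\max_w\{2\langle f,w\rangle-\langle Aw,w\rangle\}$. Thus \eqref{eqn:K_resolvent} gives $K_n(f)^2\simeq\langle B_n^{-1}f,f\rangle$, which is \eqref{eqn:K}.\qed

\subsection{Proof of item \ref{item1}}

The constraint in \eqref{eqn:classes} can be written as $n^{-\kappa}|a|\leq Mn^{-\frac sd}$. Consequently, \eqref{eqn:rate_constrained} holds for some $M$ if and only if
\begin{equation}\label{eqn:K_rate}
    K_n(f)\lesssim n^{-\frac sd}.
\end{equation}

\paragraph{Direct implication.}
If $f\in\mathcal B_{2,\infty,*}^s(\SS^d)$, only degrees in $E_{\sigma_k}$ contribute to \eqref{eqn:K}. By Lemma~\ref{lem:multiplier} and $0<s<\beta$,
\[
    K_n(f)^2\lesssim\sum_{q=0}^\infty\min\{1,(2^qh)^{2\beta}\}\|\Delta_qf\|_2^2\lesssim h^{2\beta}\sum_{2^qh\leq1}2^{2q(\beta-s)}+\sum_{2^qh>1}2^{-2qs}\lesssim h^{2s}.
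\]
Since $h\simeq n^{-\frac1d}$, this is \eqref{eqn:K_rate}.

\paragraph{Inverse implication.}
Assume \eqref{eqn:K_rate}. For $q\geq1$ and $n=2^{qd}$, the denominators in \eqref{eqn:K} with $m>2^{q-1}$ are bounded independently of $q$. Hence $\|\Delta_qf\|_2\lesssim K_n(f)\lesssim2^{-qs}$. For $m\notin E_{\sigma_k}$ the denominator equals $1$ for every $n$, so $\|\Pi_mf\|_2\lesssim K_n(f)\to0$. Therefore $f\in\mathcal B_{2,\infty,*}^s(\SS^d)$.\qed

\subsection{Proof of item \ref{item2}}

Fix $J$ and let $p=\sum_{m\leq J}\Pi_mf$. Since $p\in\mathcal L_*^2(\SS^d)$, Theorem~\ref{thm:K} and Lemma~\ref{lem:multiplier} give $K_n(p)\lesssim n^{-\frac\beta d}\|p\|_{\mathcal H^\beta}$. The minimizer $a$ for $K_n(p)$ thus satisfies
\[
    \|p-S_na\|_2\lesssim n^{-\frac\beta d}\|p\|_{\mathcal H^\beta},\qquad\sqrt n\,|a|\lesssim\|p\|_{\mathcal H^\beta}.
\]
As $\alpha>0$, the network $S_na$ belongs to $L_{n,M}^{k,\alpha}(\Theta_n)$ for all large $n$. The upper limit of the left-hand side of \eqref{eqn:rate_constrained} is therefore at most $\|f-p\|_2$, which tends to zero as $J\to\infty$.\qed

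\subsection{Proof of item \ref{item3}}

Number the parameters so that $\Theta_n=\{\theta_1,\dots,\theta_n\}$ for all $n$, and pad coefficient vectors with zeros when comparing different levels. Lemma~\ref{lem:stability}, with $\delta\simeq n^{-\frac1d}$, gives
\begin{equation}\label{eqn:stability_n}
    |a|\lesssim n^\kappa\|S_na\|_2,\qquad a\in\RR^n.
\end{equation}
Let $Q_n$ be the orthogonal projection onto $L_n^k(\Theta_n)$. By \eqref{eqn:stability_n}, there is a unique $a^{(n)}\in\RR^n$ with $Q_nf=S_na^{(n)}$. We claim that, if $f$ satisfies \eqref{eqn:rate_free}, then
\begin{equation}\label{eqn:criterion}
    f\in\mathcal B_{2,\infty,*}^s(\SS^d)\quad\Longleftrightarrow\quad|a^{(n)}|\lesssim n^{\alpha-\frac12}.
\end{equation}
Indeed, the bound on the right places $Q_nf$ in $L_{n,M}^{k,\alpha}(\Theta_n)$ for a fixed $M$, and item~\ref{item1} applies. Conversely, let $f\in\mathcal B_{2,\infty,*}^s(\SS^d)$ and let $b$ be the minimizer for $K_n(f)$. Since $S_n(a^{(n)}-b)=Q_n(f-S_nb)$, estimates \eqref{eqn:stability_n} and \eqref{eqn:K_rate} yield
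\[
    |a^{(n)}|\lesssim|b|+n^\kappa\|f-S_nb\|_2\lesssim n^\kappa K_n(f)\lesssim n^{\alpha-\frac12}.
\]

\paragraph{Case 1: $\alpha<\frac12$.}
The function $f=\phi_{\theta_1}$ belongs to every $L_n^k(\Theta_n)$ and so satisfies \eqref{eqn:rate_free}. It has $|a^{(n)}|=1$ for all $n$, whereas $n^{\alpha-\frac12}\to0$. By \eqref{eqn:criterion}, $f\notin\mathcal B_{2,\infty,*}^s(\SS^d)$.

\paragraph{Case 2: $\alpha>\frac12$.}
If $f$ satisfies \eqref{eqn:rate_free}, then \eqref{eqn:stability_n} gives, for $n\geq2$,
\[
    |a^{(n)}-a^{(\lfloor n/2\rfloor)}|\lesssim n^\kappa\|Q_nf-Q_{\lfloor n/2\rfloor}f\|_2\lesssim n^{\alpha-\frac12}.
\]
Iterating, we find $|a^{(n)}|\lesssim|a^{(1)}|+\sum_{i\geq0}(2^{-i}n)^{\alpha-\frac12}\lesssim n^{\alpha-\frac12}$. By \eqref{eqn:criterion}, $f\in\mathcal B_{2,\infty,*}^s(\SS^d)$.

\paragraph{Case 3: $\alpha=\frac12$.}
Here $\frac sd=\kappa$. For $q\geq1$ and $N=2^q$, consider the Gram--Schmidt residual
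\[
    g_q:=\phi_{\theta_N}-Q_{N-1}\phi_{\theta_N}=S_Nb^{(q)}.
\]
The last entry of $b^{(q)}\in\RR^N$ is $1$, so $|b^{(q)}|\geq1$. The right-hand side of \eqref{eqn:K} changes by at most a constant factor between $n=N-1$ and $n=N$. Hence
\[
    \|g_q\|_2\leq K_{N-1}(\phi_{\theta_N})\lesssim K_N(\phi_{\theta_N})\leq N^{-\kappa}=2^{-q\kappa},
\]
where the last inequality comes from taking $a=(0,\dots,0,1)$ in \eqref{eqn:def_K}.

Choose signs $\varepsilon_q=\pm1$ successively so that $\varepsilon_qb^{(q)}\cdot\sum_{i<q}\varepsilon_ib^{(i)}\geq0$, and set $f:=\sum_{q\geq1}\varepsilon_qg_q$. The series converges absolutely in $\mathcal L^2(\SS^d)$. The function $g_q$ lies in $L_n^k(\Theta_n)$ if $2^q\leq n$ and is orthogonal to this space if $2^q>n$. Thus $Q_nf=\sum_{2^q\leq n}\varepsilon_qg_q$, and
\[
    \|f-Q_nf\|_2\lesssim\sum_{2^q>n}2^{-q\kappa}\lesssim n^{-\kappa},\qquad|a^{(n)}|^2=\Big|\sum_{2^q\leq n}\varepsilon_qb^{(q)}\Big|^2\geq\sum_{2^q\leq n}|b^{(q)}|^2\geq\lfloor\log_2n\rfloor.
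\]
So $f$ satisfies \eqref{eqn:rate_free} while $|a^{(n)}|$ is unbounded. By \eqref{eqn:criterion}, $f\notin\mathcal B_{2,\infty,*}^s(\SS^d)$.\qed

\subsection{Proof of item \ref{item4}}

Let $g=S_na$ and $\widetilde g$ be the best approximations to $f$ from $L_n^k(\Theta_n)$ and $L_n^k(\widetilde\Theta_n)$. Then $g-\widetilde g$ is a network on the $2n$ points of $\Theta_n\cup\widetilde\Theta_n$, and its coefficients on $\Theta_n$ are the entries of $a$. By \eqref{eqn:union}, Lemma~\ref{lem:stability} applies to this union with $\delta\simeq n^{-\frac1d}$, and gives
\[
    |a|\lesssim n^\kappa\|g-\widetilde g\|_2\leq n^\kappa\big(\|f-g\|_2+\|f-\widetilde g\|_2\big)\lesssim n^{\alpha-\frac12}.
\]
Hence $g\in L_{n,M}^{k,\alpha}(\Theta_n)$ for a fixed $M$, so \eqref{eqn:rate_constrained} holds. Item~\ref{item1} now shows that $f\in\mathcal B_{2,\infty,*}^s(\SS^d)$, and the proof of Theorem~\ref{thm:main} is complete.\qed

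\end{document}
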